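\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite,url}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\im}{\mathbf{j}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Topology Identification of Directed Linear Networks with Uncorrelated Noises via Polylogarithmically Many Adaptive Groundings}
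\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study how many grounding experiments are needed to identify a directed network of $N$ LTI systems driven by uncorrelated noises of unknown spectra. An experiment holds a set of nodes at zero and returns the exact cross-power spectral densities of all other nodes at one frequency. We assume that every noise has power at that frequency and that the grounded networks are stable. The dynamics are unknown, and we assume no sparsity, acyclicity, weak coupling or genericity. We first characterize the designs, fixed in advance, that determine the directed graph of every such network. The smallest has exactly $N+1$ experiments, so the node-by-node protocol of Shahrampour and Preciado is optimal among them. We then show that choosing the experiments \emph{adaptively} reduces their number exponentially. A randomized algorithm, which never errs, uses $O(\log^2N)$ experiments and polynomially many arithmetic operations in expectation. A deterministic algorithm uses $O(\log^4N)$ experiments. At the given frequency, both recover the directed graph, the modulus of every edge gain, every noise spectral density, and the outcomes of all $2^N$ groundings. Any algorithm needs $\Omega(\log N)$ experiments.
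\end{abstract}

\section{Introduction}

In many biological and engineered networks, it is easier to switch a node off than to drive it with a chosen signal. The connections must then be inferred from the fluctuations of the nodes that remain active. Nabi-Abdolyousefi and Mesbahi \cite{nabi} used this operation, called \emph{grounding} or \emph{node knockout}, to identify undirected consensus networks. Shahrampour and Preciado \cite{sp-acc,sp} showed that it also identifies directed networks driven by noise of unknown spectrum. Their protocol uses one frequency and allows any graph, but it takes $N+1$ experiments: one on the intact network and one for each node. It is natural to ask whether grounding many nodes at once can replace this exhaustive search.

Several other approaches use fewer experiments under additional assumptions. Without any intervention, Wiener filtering recovers an undirected graph that contains the links and also joins nodes with a common child \cite{materassi}. Strictly proper, minimum-phase networks are determined by their complete rational output spectrum \cite{hayden}. Neither result identifies an arbitrary directed network from one frequency. When known inputs can be applied, one input per node is needed in general \cite{goncalves}, and sparsity reduces the number of experiments \cite{hayden-cs}. In the causal inference literature, $O(\log N)$ experiments suffice if the manipulated nodes are independently \emph{randomized}, both for acyclic models \cite{eberhardt} and for linear cyclic ones \cite{hyttinen,hutter}. Ouyang, Wang and Seigal \cite{ouyang} obtain $\lceil\log_2N\rceil$ perfect interventions for acyclic models from second moments. Other work uses changes in the noise \cite{backshift}, non-Gaussian noise \cite{sharifian}, or generic first-order dynamics \cite{saleh}. The logarithmic designs for cyclic models rely on correlations between manipulated and free nodes. A grounded node is silent, so these correlations are unavailable. To our knowledge, no sublinear number of groundings was known to suffice for unrestricted directed networks.

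In this paper, we determine the number of groundings exactly for fixed designs, and up to one logarithmic factor for randomized adaptive designs. As in \cite{sp}, all active nodes are measured, the noises are uncorrelated and have power at the frequency used, the grounded networks are stable, and the spectra are exact. Unlike \cite{sp}, we let every edge have its own unknown dynamics and every noise its own unknown spectrum. The results are as follows.
\begin{center}
\begin{tabular}{lccl}
\hline
Design & Necessary & Sufficient & \\
\hline
Fixed in advance & $N+1$ & $N+1$ & Theorem \ref{thm:fixed}\\
Adaptive, randomized, zero error & $\log_2N$ & $O(\log^2N)$ expected & Theorems \ref{thm:random}, \ref{thm:lower}\\
Adaptive, deterministic & $\log_2N$ & $O(\log^4N)$ & Theorems \ref{thm:det}, \ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
Thus, simultaneous grounding does not save a single experiment in a fixed design, whereas it gives an exponential saving in an adaptive one. The upper bounds hold for every choice of weights, including those with exact cancellations.

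The algorithms rest on an exchange of rows for columns. A grounding reveals the span of the grounded rows of a weighted connectivity matrix, restricted to the active columns. Rows that are linearly independent can be separated by binary coding. The remaining rows lie, apart from their diagonal entries, in a subspace of small dimension, so they are determined by a few columns. We show that these columns can be measured cheaply once the \emph{rows with the same indices} are known. This reduces a set of unknown rows to another set of half the size.

The paper has four further sections. Section II describes the model and the problem. Section III establishes the linear-algebraic results behind the algorithms. Section IV treats fixed designs (IV.A), randomized and deterministic adaptive designs (IV.B and IV.C), the recovery of weights and two practical variants (IV.D), and the adaptive lower bound (IV.E). Section V concludes.

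\subsection*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_1,V_2,V_3$}]
\item[$\cV$] Set of nodes $\{1,\dots,N\}$, with $N\ge2$.
\item[$e_k$] $k$-th standard \emph{row} vector of length $N$.
\item[$\mathbf{1}_U$] Indicator vector of $U\subseteq\cV$.
\item[$\Pi_U$] Diagonal matrix $\diag(\mathbf{1}_U)$.
\item[$X_{AB}$] Submatrix of $X$ with rows in $A$ and columns in $B$.
\item[$X^*$] Conjugate transpose.
\item[$\im$] Imaginary unit.
\item[PSD, CPSD] Power and cross-power spectral density.
\end{IEEEdescription}
We write $k$ for the set $\{k\}$ when no confusion can arise. All constants in $O(\cdot)$ are absolute.

\section{Preliminaries \& Problem Description}

\subsection{Binary Labels and Families of Subspaces}

Give the nodes distinct binary labels of length $\lceil\log_2N\rceil$. For each position in the label, form the set of nodes with a $0$ there and the set with a $1$ there. Let $\cH$ be the resulting family of at most $2\lceil\log_2N\rceil$ sets. It is closed under complements, and
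\begin{equation}
\bigcap_{H\in\cH:\,k\in H}H=\{k\}\qquad\text{for every }k\in\cV.\label{eq:sep}
\end{equation}

For a family of subspaces $\cX_k$ of a finite-dimensional complex vector space, write $\cX(J)\triangleq\sum_{k\in J}\cX_k$. The following notion measures how far the family is from forming a direct sum.

\begin{definition}[Overlap]
The \emph{overlap} of the family on an index set $A$ is
\[
\cO_\cX(A)\triangleq\sum_{k\in A}\big(\cX_k\cap\cX(A\setminus k)\big).
\]
For a partition $\cP$ of an index set, we put $\cO_\cX(\cP)\triangleq\sum_{A\in\cP}\cO_\cX(A)$. Empty parts are allowed.
\end{definition}

\subsection{Dynamical Network Model \& Problem Statement}

Consider $N$ scalar signals coupled according to
\begin{equation}
y_k=\sum_{j\ne k}q_{kj}(s)\,y_j+v_k,\qquad k\in\cV.\label{eq:model}
\end{equation}
The transfer functions $q_{kj}$ are unknown, and may have direct feedthrough. The inputs $v_k$ are unmeasured, zero-mean, wide-sense stationary noises with unknown continuous PSD's. We fix a frequency $\omega_0$ and put $Q\triangleq[q_{kj}(\im\omega_0)]$, with zero diagonal. The \emph{Boolean structure} of the network is the directed graph that has an edge $j\to k$ whenever $Q_{kj}\ne0$. For rational transfer functions, this is the graph of \eqref{eq:model} for all but finitely many choices of $\omega_0$.

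The model of \cite{sp} has identical nodes, $y_k=h(s)(\sum_jg_{kj}y_j+w_k)$, with a known transfer function $h$ and a common noise PSD. It is the special case $q_{kj}=hg_{kj}/(1-hg_{kk})$. Constant $q_{kj}$ give the linear cyclic structural equation models of \cite{hyttinen} without confounding.

\begin{definition}[Experiment]
The experiment with \emph{active set} $U\subseteq\cV$ grounds the nodes in $\cV\setminus U$. That is, it replaces their equations by $y_k\equiv0$ and leaves all other equations and noises unchanged. Its outcome is the matrix $\mathbf{S}_U$ of CPSD's of $(y_k)_{k\in U}$ at $\omega_0$. Observing the intact network, $U=\cV$, counts as an experiment.
\end{definition}

A \emph{fixed design} is a list of active sets that depends only on $N$. An \emph{adaptive design} may choose each active set after seeing the earlier outcomes.

\begin{problem}\label{prob}
Find the Boolean structure of the unknown network \eqref{eq:model} from as few experiments as possible.
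\end{problem}

\section{Theoretical Results}

The following two assumptions are in force for the rest of the paper.
\begin{description}
\item[A1.] The noises $v_k$ are mutually uncorrelated, and their PSD's at $\omega_0$ are positive. We denote these values by $\sigma_k^2$, with $\sigma_k>0$.
\item[A2.] The network with active set $U$ is well posed and stable for every $U$. In particular, $I-Q_{UU}$ is invertible.
\end{description}
Assumption A2 ensures that every experiment has a stationary outcome. It holds, for example, for stable positive systems, for acyclic networks of stable systems, and under a small-gain condition.

All the unknowns at $\omega_0$ are collected in the invertible matrix
\[
M\triangleq\diag(\sigma_1,\dots,\sigma_N)^{-1}(I-Q)=[m_{kj}].
\]
Let $m_k$ be its $k$-th row, and define
\[
\Gamma(U)\triangleq M_{UU}^*M_{UU},\qquad
F(J)\triangleq\Pi_{\cV\setminus J}\Big(\sum_{k\in J}m_k^*m_k\Big)\Pi_{\cV\setminus J},\qquad
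\cW_k\triangleq\spn\{e_k,m_k\}.
\]
None of these changes when a row of $M$ is multiplied by a scalar of modulus one. We abbreviate $\cO_\cW$ to $\cO$.

Our first lemma is the matrix form, for several grounded nodes, of the identity on which \cite{sp} is based.

\begin{lemma}\label{lem:basic}
Let $J\subseteq\cV$ and $U=\cV\setminus J$. Then $\mathbf{S}_U^{-1}=\Gamma(U)$, and
\begin{equation}
\Gamma(\cV)_{UU}-\Gamma(U)=F(J)_{UU}=\sum_{k\in J}F(k)_{UU}.\label{eq:diff}
\end{equation}
Once the intact network has been observed, grounding $J$ reveals $\Gamma(U)$, $F(J)$ and $\cW(J)$.
\end{lemma}

\begin{IEEEproof}
By A1 and A2, $\mathbf{S}_U=(I-Q_{UU})^{-1}\diag(\sigma_k^2)_{k\in U}(I-Q_{UU})^{-*}$, whose inverse is $\Gamma(U)$. For $i,j\in U$ we have
\begin{equation}
\Gamma(U)_{ij}=\sum_{k\in U}\overline{m_{ki}}\,m_{kj},\label{eq:entries}
\end{equation}
which gives \eqref{eq:diff}. The matrix $F(J)$ vanishes outside $U\times U$, and its row space is spanned by the vectors $m_k\Pi_U$ with $k\in J$. Adding the vectors $e_k$ with $k\in J$ gives $\cW(J)$.
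\end{IEEEproof}

We call node $k$ \emph{resolved} once $F(k)$ is known. This is the information that grounding $k$ alone would give. Since $F(k)_{jj}=|m_{kj}|^2$ for $j\ne k$, resolving all nodes solves Problem \ref{prob}. By \eqref{eq:diff}, it also predicts the outcome of every experiment.

In the rest of this section, the intact network is assumed to have been observed. We first show that overlaps can be measured.

\begin{lemma}\label{lem:overlap}
Let $A\subseteq\cV$.
\begin{enumerate}[\itshape i)]
\item If $u_k\in\cW_k$ for $k\in A$ and $\sum_ku_k\in\cO(A)$, then every $u_k$ lies in $\cO(A)$.
\item The subspaces $\cW(A\cap H)$, $H\in\cH$, determine $\cO(A)$ and each subspace $\cW_k+\cO(A)$, $k\in A$, in polynomially many arithmetic operations.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $\cO_k=\cW_k\cap\cW(A\setminus k)$. In (\emph{i}), write $\sum_ku_k=\sum_ko_k$ with $o_k\in\cO_k$. Then $u_k-o_k=-\sum_{l\ne k}(u_l-o_l)$ belongs to $\cO_k$. Hence $u_k\in\cO_k$.

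For (\emph{ii}), start from $\cZ=\{0\}$ and apply the updates
\begin{equation}
\cZ\leftarrow\big(\cW(A\cap H)+\cZ\big)\cap\big(\cW(A\setminus H)+\cZ\big),\qquad H\in\cH,\label{eq:update}
\end{equation}
until none of them changes $\cZ$. An update can only enlarge $\cZ$, so there are at most $N$ changes. By (\emph{i}), each update preserves the inclusion $\cZ\subseteq\cO(A)$.

Consider the final $\cZ$, and suppose $\sum_{k\in A}u_k\in\cZ$ with $u_k\in\cW_k$. The partial sum over $A\cap H$ lies in both subspaces on the right of \eqref{eq:update}, so it lies in $\cZ$. Applying this successively to all $H$ that contain $k$, and using \eqref{eq:sep}, we get $u_k\in\cZ$. Every vector in $\cO_k$ is the $k$-th term of a relation $\sum_lu_l=0$. Thus $\cO_k\subseteq\cZ$ for all $k$, and $\cZ=\cO(A)$.

Finally, (\emph{i}) says that the subspaces $\cW_k$ form a direct sum modulo $\cO(A)$. Together with \eqref{eq:sep}, this gives
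\[
\cW_k+\cO(A)=\bigcap_{H\ni k}\big(\cW(A\cap H)+\cO(A)\big).
\]
\end{IEEEproof}

The same experiments either resolve a node or confine its row to the overlap.

\begin{lemma}\label{lem:direct}
Let $A\subseteq\cV$, and ground each of the sets $A\cap H$, $H\in\cH$. For every $k\in A$, the outcomes decide whether
\begin{equation}
m_k\in\C e_k+\cO(A).\label{eq:deferred}
\end{equation}
If \eqref{eq:deferred} fails, they resolve $k$.
\end{lemma}

\begin{IEEEproof}
Condition \eqref{eq:deferred} is equivalent to $\cW_k+\cO(A)=\C e_k+\cO(A)$, which can be tested by Lemma \ref{lem:overlap}(\emph{ii}). Suppose it fails. By Lemma \ref{lem:overlap}(\emph{i}), $m_k$ then lies outside the subspace
\[
\C e_k+\cW(A\setminus k)+\cO(A),
\]
which is known by Lemma \ref{lem:overlap}(\emph{ii}). We can therefore compute a column vector $x$ that is annihilated by this subspace but not by $\cW_k+\cO(A)$. It satisfies
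\[
x_l=0\ \ (l\in A),\qquad m_lx=0\ \ (l\in A\setminus k),\qquad \alpha\triangleq m_kx\ne0.
\]
For each $J=A\cap H$ that contains $k$, it follows that
\[
x^*F(J)=\bar\alpha\,m_k\Pi_{\cV\setminus J},\qquad x^*F(J)x=|\alpha|^2.
\]
By \eqref{eq:sep}, every $j\ne k$ lies outside one such $J$. Hence we know the whole vector $u=\bar\alpha\,m_k\Pi_{\cV\setminus k}$, and $F(k)=u^*u/|\alpha|^2$.
\end{IEEEproof}

The nodes that satisfy \eqref{eq:deferred} are the real difficulty. For example, if many nodes listen to a single hub $j$, then $F(J)$ reveals only the sum of their weights $|m_{kj}|^2$ over $k\in J$. The next lemma handles all such nodes at once. It uses the fact that the entry $(k,j)$ of \eqref{eq:entries} contains both $m_{kj}$ and $m_{jk}$. The same fact is used in \cite{sp} to reconstruct nonreciprocal networks.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $B_0\subseteq\cV$, and let $\cY$ be a known subspace of dimension $r$ such that $m_k\in\C e_k+\cY$ for all $k\in B_0$. With one experiment, we can find a set $R'\subseteq\cV$ with $|R'|\le4r$ and the following property. Once the nodes of $R'$ are resolved, $O(\log N)$ further experiments resolve all nodes of $B_0$. Both steps are deterministic and take polynomially many arithmetic operations.
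\end{lemma}

\begin{IEEEproof}
If $r=0$, then $F(k)=0$ for $k\in B_0$ and we take $R'=\emptyset$. Otherwise, choose a set $L$ of $r$ nodes and an $L\times\cV$ matrix $Y$ whose rows form a basis of $\cY$, with $Y_{LL}=I$. Put $B_1=B_0\setminus L$. For $k\in B_1$, comparing the coordinates in $L$ gives
\begin{equation}
m_k=d_ke_k+M_{kL}Y\label{eq:lowrank}
\end{equation}
for a scalar $d_k$. Consequently, for every $B\subseteq B_1$,
\begin{equation}
M_{BB}=D_B+M_{BL}Y_{LB},\qquad D_B\triangleq\diag(d_k)_{k\in B}.\label{eq:block}
\end{equation}

\emph{Step 1: The numbers $|d_k|$ and the set $R'$.}
Let $L_1\subseteq B_1$ index a basis of the columns of $Y_{LB_1}$. Let $L_2\subseteq B_1\setminus L_1$ index a basis of the columns of $Y_{L,B_1\setminus L_1}$. Each set has at most $r$ elements.

Fix $k\in B_1\setminus(L_1\cup L_2)$. The kernel of $Y_{LB_1}$ contains vectors $x$ and $x'$ with $x_k=x'_k=1$, supported on $L_1\cup k$ and $L_2\cup k$, respectively. Their supports meet only in $k$. By \eqref{eq:block},
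\[
x'^*\,\Gamma(B_1)\,x=(D_{B_1}x')^*(D_{B_1}x)=|d_k|^2.
\]
Thus the experiment with active set $B_1$ gives $|d_k|^2$ for all these $k$. Let $L_3$ consist of those with $d_k=0$. Their rows $m_k$ lie in $\cY$ and are linearly independent, so $|L_3|\le r$. We set
\[
R'=L\cup L_1\cup L_2\cup L_3,\qquad B=B_0\setminus R'.
\]
Assume now that $R'$ is resolved. It remains to resolve $B$, on which the numbers $|d_k|^2$ are known and positive.

\emph{Step 2: Confining each column in $L$ to a plane.}
Measure $\Gamma(B\cup L)$ and $F(B)$. For $j\in L$, equations \eqref{eq:entries} and \eqref{eq:block} give
\begin{align*}
\Gamma(B\cup L)_{Bj}&=M_{BB}^*M_{Bj}+M_{LB}^*M_{Lj}\\
&=D_B^*M_{Bj}+Y_{LB}^*F(B)_{Lj}+\sum_{l\in L\setminus j}F(l)_{Bj}+m_{jj}M_{jB}^*.
\end{align*}
The left side is known, as are the second and third terms on the right. The last term lies in the column space of the known matrix $F(j)_{BB}=M_{jB}^*M_{jB}$, which has rank at most one. Hence the vector $u^{(j)}\triangleq D_B^*M_{Bj}$ lies in a known subspace of $\C^B$ of dimension at most two.

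For $i,j\in L$, define $t^{(ij)}\in\C^B$ by
\[
t^{(ij)}_k\triangleq\overline{m_{ki}}\,m_{kj}=\overline{u^{(i)}_k}\,u^{(j)}_k/|d_k|^2.
\]
Expanding $u^{(i)}$ and $u^{(j)}$ in bases of their known subspaces shows that $t^{(ij)}$ lies in a known subspace $\cT_{ij}$ of dimension at most four.

\emph{Step 3: Measuring the vectors $t^{(ij)}$.}
Grounding $J\subseteq B$ gives the sums $F(J)_{ij}=\sum_{k\in J}t^{(ij)}_k$ for all $i,j\in L$ at once. We choose sets $J$ until these sums determine every vector of every $\cT_{ij}$.

Let $\mathcal{K}_{ij}\subseteq\cT_{ij}$ consist of the vectors whose sums over all sets chosen so far vanish. Pick one nonzero vector from each nonzero $\mathcal{K}_{ij}$. Build the next set $J$ by deciding the membership of the elements of $B$ in increasing order. The decision at $k$ fixes the sums of the picked vectors whose last nonzero entry is at $k$. Each of these sums is nonzero under at least one of the two decisions, so we can make at least half of them nonzero.

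The resulting $J$ lowers the dimension of at least half of the nonzero subspaces $\mathcal{K}_{ij}$. Each has dimension at most four, so $\sum_{i,j}\dim\mathcal{K}_{ij}$ is multiplied by at most $7/8$. After at most $1+\log_{8/7}(4r^2)$ sets, this sum is zero, and all the $t^{(ij)}$ are known.

We now know the matrix $M_{kL}^*M_{kL}=[t^{(ij)}_k]_{i,j\in L}$ for each $k\in B$. By \eqref{eq:lowrank},
\[
F(k)=\Pi_{\cV\setminus k}\,Y^*M_{kL}^*M_{kL}\,Y\,\Pi_{\cV\setminus k},
\]
so $k$ is resolved.
\end{IEEEproof}

The exchange is useful when the overlap is small. This can be arranged for any family of subspaces by a random partition. The averaging argument below is a subspace version of the pinning, or correlation rounding, argument of \cite{montanari,raghavendra}.

\begin{lemma}\label{lem:partition}
Let $\cX_k$, $k\in R$, be subspaces with $\sum_k\dim\cX_k=\Phi$, and let $p\ge1$ be an integer. Assign each $k\in R$ independently and uniformly to one of $p^2$ parts. The resulting partition $\cP$ satisfies
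\[
\E\dim\cO_\cX(\cP)\le2\Phi/p.
\]
\end{lemma}

\begin{IEEEproof}
Let $T_i$ be the union of the first $i$ parts, and put
\[
\nu_k(i)=\E\dim\big(\cX_k\cap\cX(T_i\setminus k)\big).
\]
This is nondecreasing in $i$ and lies between $0$ and $\dim\cX_k$. Hence there is a nonrandom $i\in\{0,\dots,p-1\}$ with $\sum_k(\nu_k(i+1)-\nu_k(i))\le\Phi/p$.

Let $A(k)$ be the part containing $k$. If $k\in T_i$, the term $\cX_k\cap\cX(A(k)\setminus k)$ of the overlap lies in $\cX(T_i)$. If $k\notin T_i$, its dimension modulo $\cX(T_i)$ is at most
\[
\delta_k\triangleq\dim\Big(\cX_k\cap\cX\big((T_i\cup A(k))\setminus k\big)\Big)-\dim\big(\cX_k\cap\cX(T_i)\big).
\]
Therefore,
\[
\dim\cO_\cX(\cP)\le\dim\cX(T_i)+\sum_{k\notin T_i}\delta_k.
\]
The first term has expectation at most $i\Phi/p^2\le\Phi/p$. Now condition on the index of the part containing $k$, and suppose it exceeds $i$. Then $(T_i\cup A(k))\setminus k$ has the law of $T_{i+1}\setminus k$, and the law of $T_i\setminus k$ is unchanged. The conditional expectation of $\delta_k$ is thus $\nu_k(i+1)-\nu_k(i)$. So the sum also has expectation at most $\Phi/p$.
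\end{IEEEproof}

\section{Reconstruction Methodologies}

\subsection{Fixed Designs}

We begin with the designs that use no feedback from the outcomes. In the lower bounds, we specify a network by a real matrix $M$ whose diagonal entries are close to $\pm1$ and whose other entries are small. It stands for the network with constant gains $q_{kj}=-m_{kj}/m_{kk}$ and with $\sigma_k=1/|m_{kk}|$. Such a network satisfies A1 and A2, and its outcomes obey $\mathbf{S}_U^{-1}=M_{UU}^TM_{UU}$.

\begin{theorem}\label{thm:fixed}
A fixed design $U_1,\dots,U_K$ determines the Boolean structure of every network satisfying A1 and A2 if and only if
\begin{equation}
\spn\{\mathbf{1}_{U_a}:\ j\in U_a\}=\mathbb{R}^N\qquad\text{for every }j\in\cV.\label{eq:rank}
\end{equation}
The smallest such design has exactly $N+1$ experiments. Condition \eqref{eq:rank} remains necessary when the gains are real, constant and arbitrarily small.
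\end{theorem}

\begin{IEEEproof}
For $j\in U$, we have $\Gamma(U)_{jj}=\sum_{k\in U}|m_{kj}|^2$. Under \eqref{eq:rank}, these linear equations determine all the $|m_{kj}|^2$.

Suppose \eqref{eq:rank} fails at $j$. Take a nonzero $f\in\mathbb{R}^N$ with $\sum_{k\in U_a}f_k=0$ whenever $j\in U_a$. We may assume that $f_k\ne0$ for some $k\ne j$. Indeed, this is automatic if some $U_a$ contains $j$, and otherwise $f$ is unconstrained. Scale $f$ to be small. Define $z,z',b\in\mathbb{R}^{\cV\setminus j}$ and scalars $\alpha,\alpha'$ by
\begin{gather*}
z_k=\sqrt{\max(-f_k,0)},\qquad z'_k=\sqrt{\max(f_k,0)},\\
\alpha=1,\qquad\alpha'=-\sqrt{1+f_j},\qquad b=\frac{z'-z}{\alpha-\alpha'}.
\end{gather*}
Ordering $j$ last, consider the networks
\[
M=\begin{bmatrix}I&z\\ b^T&\alpha\end{bmatrix},\qquad
M'=\begin{bmatrix}I&z'\\ b^T&\alpha'\end{bmatrix}.
\]
If $j\notin U$, both have $\Gamma(U)=I$. If $j\in U$, put $U_0=U\setminus j$. The first network has
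\[
\Gamma(U)=\begin{bmatrix}I+b_{U_0}b_{U_0}^T&(z+\alpha b)_{U_0}\\ (z+\alpha b)_{U_0}^T&\|z_{U_0}\|^2+\alpha^2\end{bmatrix},
\]
and the second has the same expression with $z'$ and $\alpha'$. Since $z+\alpha b=z'+\alpha'b$, only the corner entries can differ. Their difference is $\sum_{k\in U}f_k$, which vanishes for the sets of the design that contain $j$. All outcomes therefore agree. However, for each $k\ne j$ with $f_k\ne0$, exactly one of the two networks has the edge $j\to k$.

Finally, if $K\le N$, then \eqref{eq:rank} forces every node to lie in every $U_a$. The span then has dimension at most one, a contradiction. The design of \cite{sp}, with active sets $\cV$ and $\cV\setminus k$ for $k\in\cV$, satisfies \eqref{eq:rank} and has $N+1$ experiments.
\end{IEEEproof}

\begin{remark}
Identical known nodes and nonnegative weights do not always remove this obstruction. In the model of \cite{sp}, with self-loops allowed, take $h(s)=(s+1)^{-2}$, $\omega_0=1$, unit noise PSD, and a symmetric connectivity matrix $G$. Then $h(\im)^{-1}=2\im$, so $\Gamma(U)=4I+(G_{UU})^2$.

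A design with fewer than $N$ experiments admits a small nonzero $f$ orthogonal to all the $\mathbf{1}_{U_a}$. If some node is never active, its edges are invisible. Otherwise, $f$ has entries of both signs. Let $x$ and $y$ be the entrywise square roots of its positive and negative parts. Then $\|x_U\|=\|y_U\|$ and $x_U^Ty_U=0$ for each $U$ in the design. Hence
\[
G=xx^T+yy^T\qquad\text{and}\qquad G'=xy^T+yx^T
\]
give the same outcomes. The first graph consists of two cliques, and the second is the complete bipartite graph between them.
\end{remark}

\subsection{Randomized Adaptive Reconstruction}

Algorithm \ref{alg} combines Lemmas \ref{lem:direct} and \ref{lem:exchange}. To identify the network, we observe it intact and then call \textsc{Resolve}$(\cV)$. Each call with a nonempty argument is called a \emph{round}. The set $R'$ need not be contained in $R$, and only its size matters.

\begin{algorithm}[t]
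\caption{\textsc{Resolve}$(R)$: adaptive reconstruction of the rows in $R$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\Gamma(\cV)$ and a set $R\subseteq\cV$;
\STATE If $R=\emptyset$, return;
\STATE Choose a partition $\cP$ of $R$;
\FOR{each nonempty $A\in\cP$}
\STATE Ground $A\cap H$ for each $H\in\cH$, and compute $\cO(A)$;
\STATE Resolve the nodes of $A$ that violate \eqref{eq:deferred}, using Lemma \ref{lem:direct};
\ENDFOR
\STATE Let $B_0$ be the set of remaining nodes of $R$, and let $\cY=\cO(\cP)$;
\STATE Compute $R'$ by Step 1 of Lemma \ref{lem:exchange};
\STATE Call \textsc{Resolve}$(R')$;
\STATE Resolve $B_0$ by Steps 2 and 3 of Lemma \ref{lem:exchange};
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:random}
Consider any network \eqref{eq:model} satisfying A1 and A2. In line 2 of Algorithm \ref{alg}, assign the nodes of $R$ independently and uniformly to $1024$ parts. Then \textsc{Resolve}$(\cV)$ terminates with probability one and correctly returns $F(k)$ for every node $k$. In particular, it determines the Boolean structure and the outcomes of all $2^N$ experiments.

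The expected number of experiments is $O(\log^2N)$, and the expected number of arithmetic operations is polynomial in $N$. For $0<\delta<1$, with probability at least $1-\delta$, the number of experiments is $O(\log N\,\log(N/\delta))$.
\end{theorem}

\begin{IEEEproof}
Every $k\in B_0$ satisfies $m_k\in\C e_k+\cY$, so Lemma \ref{lem:exchange} applies. By induction on the depth of the recursion, every call that terminates resolves its argument. This holds for any choice of the partitions.

We have $\sum_{k\in R}\dim\cW_k\le2|R|$. Lemma \ref{lem:partition} with $p=32$ gives $\E\dim\cY\le|R|/8$, and hence $\E|R'|\le|R|/2$, conditionally on the earlier rounds. Let $R_0=\cV,R_1,R_2,\dots$ be the successive arguments, taken to be empty after termination. Then
\begin{equation}
\Pr(\text{more than }t\text{ rounds})=\Pr(R_t\ne\emptyset)\le\E|R_t|\le N2^{-t}.\label{eq:tail}
\end{equation}
The expected number of rounds is therefore at most $\log_2N+3$.

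Apart from the recursive call, a round performs the following experiments:
\begin{enumerate}[\itshape i)]
\item at most $2|\cP|\lceil\log_2N\rceil$ in line 4;
\item at most one in line 8;
\item at most $3+\log_{8/7}(4N^2)$ in line 10.
\end{enumerate}
Their total is $O(|\cP|\log N)$, which is $O(\log N)$ here. The computations in a round consist of polynomially many Gaussian eliminations and the greedy choice of sets in Lemma \ref{lem:exchange}. The claims follow from \eqref{eq:tail}.
\end{IEEEproof}

\begin{remark}
The number $1024$ serves the worst-case analysis and has not been optimized. The worst-case bound is thus an asymptotic one. Since any partition gives correct answers, one can try fewer parts first. For example, suppose that all square submatrices of $M$ with disjoint row and column sets are invertible, as holds for generic dense networks. Then any three parts of size at most $N/2$ have zero overlap, and $6\lceil\log_2N\rceil+1$ experiments suffice.
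\end{remark}

\subsection{Deterministic Adaptive Reconstruction}

We next show that adaptivity alone is responsible for the exponential saving. Randomness was used only to find a partition with small overlap. To find one deterministically, we enclose the unknown subspaces $\cW_k$ in \emph{known} subspaces that have small dimension modulo a common subspace. We can then search for a good partition without further experiments.

We use the matrix Chernoff bound in the following form \cite{tropp}. If $X_k$ are independent random Hermitian matrices with $0\preceq X_k\preceq I$, then
\begin{equation}
\E\Tr\exp\Big(\sum_kX_k\Big)\le\Tr\exp\Big((e-1)\sum_k\E X_k\Big).\label{eq:chernoff}
\end{equation}
The change of coordinates in the next proof is a one-sided version of the scaling arguments of \cite{barthe,forster,bcct}. We include it for completeness.

\begin{lemma}\label{lem:scaling}
Let $\cX_k$, $k\in R$, be subspaces of $\C^d$, with $d\ge1$. Suppose that $\beta>0$ and that $\sum_k\dim(\cX_k\cap\cT)\le\beta\dim\cT$ for every subspace $\cT$. Then, for every integer $c\ge1$, there is a partition of $R$ into $c$ parts such that
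\[
\sum_{k\in A}\dim(\cX_k\cap\cT)\le\Big(\frac{4\beta}{c}+\ln(cd)\Big)\dim\cT
\]
for every part $A$ and every subspace $\cT$.
\end{lemma}

\begin{IEEEproof}
We may discard the zero subspaces. Let the columns of $X_k$ be a basis of $\cX_k$. For Hermitian $\Theta$ with $0\prec\Theta\preceq I$, put
\[
\psi(\Theta)=\sum_k\ln\det(X_k^*\Theta X_k)-2\beta\ln\det\Theta.
\]

We first show that $\psi$ attains its minimum. Write $\Theta=Z\diag(e^{-t_1},\dots,e^{-t_d})Z^*$, where $Z$ is unitary and $0=t_0\le t_1\le\dots\le t_d$. Fix a unitary matrix $Z_0$, and let $I_k$ index the row basis of $Z_0^*X_k$ chosen greedily from the top. The number of elements of $I_k$ that exceed $i$ is $\dim(\cX_k\cap\cT_i)$, where $\cT_i$ is spanned by the last $d-i$ columns of $Z_0$. Thus
\[
\sum_k\sum_{l\in I_k}t_l=\sum_{i=0}^{d-1}(t_{i+1}-t_i)\sum_k\dim(\cX_k\cap\cT_i)\le\beta\sum_{i=0}^{d-1}(t_{i+1}-t_i)(d-i)=\beta\sum_{l=1}^dt_l.
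\]
By the Cauchy--Binet formula,
\[
\det(X_k^*\Theta X_k)\ge\big|\det(Z^*X_k)_{I_k}\big|^2\exp\Big(-\sum_{l\in I_k}t_l\Big),
\]
where the subscript selects rows. These minors are bounded away from zero for $Z$ in a neighborhood of $Z_0$. Finitely many such neighborhoods cover the unitary group. Hence $\psi(\Theta)\ge\beta\sum_lt_l-C$ for a constant $C$ independent of $\Theta$. The sublevel sets of $\psi$ are therefore compact, and a minimizer $\Theta$ exists.

Let $P_k$ be the orthogonal projector onto $\Theta^{1/2}\cX_k$. For a unit vector $x$ and $0<\epsilon<1$, the matrix $\Theta^{1/2}(I-\epsilon xx^*)\Theta^{1/2}$ is feasible. By minimality,
\[
\sum_k\ln(1-\epsilon\,x^*P_kx)-2\beta\ln(1-\epsilon)\ge0.
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\sum_kP_k\preceq2\beta I$.

Now assign the indices independently and uniformly to $c$ parts. By \eqref{eq:chernoff},
\[
\E\sum_A\Tr\exp\Big(\sum_{k\in A}P_k\Big)\le cd\,e^{4\beta/c}.
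\]
Some partition therefore satisfies $\sum_{k\in A}P_k\preceq(4\beta/c+\ln(cd))I$ for all its parts. If $P$ is the orthogonal projector onto $\Theta^{1/2}\cT$, then $\dim(\cX_k\cap\cT)\le\Tr(P_kP)$. Summing over $k\in A$ proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:detpart}
Let $R\subseteq\cV$ have $n\ge1$ elements. A deterministic adaptive procedure with $O(\log^2N)$ experiments finds a partition $\cP$ of $R$ into $O(\log^2N)$ parts such that $\dim\cO(\cP)\le n/8$.
\end{lemma}

\begin{IEEEproof}
Set
\[
\gamma=\frac{16(1+\ln(2n^2))}{n},\qquad c=\lceil32\gamma n\rceil,\qquad\Lambda=\ln(2nc).
\]
Both $c$ and $\Lambda$ are $O(\log N)$. Ground $R$ to learn $\cW(R)$, whose dimension is at most $2n$.

We maintain a known subspace $\cZ\subseteq\cW(R)$ and known subspaces $\cX_k\subseteq\cW(R)/\cZ$, $k\in R$, such that $\cX_k$ contains the image of $\cW_k$. Put $\Phi=\sum_k\dim\cX_k$. Initially, $\cZ=\{0\}$ and $\cX_k=\cW(R)$, so $\Phi\le2n^2$. While $\Phi\ge8n\Lambda$, make one of two moves.

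\emph{Contraction.} Suppose some subspace $\cT\subseteq\cW(R)/\cZ$ satisfies
\[
\sum_k\dim(\cX_k\cap\cT)>\gamma\Phi\dim\cT.
\]
Replace $\cZ$ by the preimage of $\cT$, and each $\cX_k$ by its image in the new quotient. This needs no experiment. It increases $\dim\cZ$ by $\dim\cT$, where $1\le\dim\cT<1/\gamma$. It multiplies $\Phi$ by at most $1-\gamma\dim\cT\le e^{-\gamma\dim\cT}$.

\emph{Refinement.} If there is no such $\cT$, apply Lemma \ref{lem:scaling} with $\beta=\gamma\Phi$ and ground each of the $c$ parts. For $k$ in the part $A$, intersect $\cX_k$ with the image of $\cW(A)$. These images have total dimension at most $2n$. The new value of $\Phi$ is therefore at most
\[
2n\Big(\frac{4\gamma\Phi}{c}+\Lambda\Big)\le\frac{\Phi}{4}+2n\Lambda\le\frac{\Phi}{2}.
\]

Both moves preserve the containment of the image of $\cW_k$ in $\cX_k$, and both decrease the integer $\Phi$. There are at most $\log_2(2n^2)$ refinements, so $O(\log^2N)$ experiments are used. Since $\Phi\ge1$ just before the last contraction, the earlier contractions add at most $\ln(2n^2)/\gamma$ to $\dim\cZ$. The last adds less than $1/\gamma$. On termination, we thus have
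\[
\dim\cZ\le n/16,\qquad\Phi<8n\Lambda.
\]

Apply Lemma \ref{lem:partition} to the final subspaces $\cX_k$, with $p=\lceil256\Lambda\rceil$. Some partition $\cP$ into $p^2$ parts has $\dim\cO_\cX(\cP)\le n/16$. As the $\cX_k$ are known, it can be found by exhaustive search. The image of $\cO(\cP)$ modulo $\cZ$ is contained in $\cO_\cX(\cP)$. Hence $\dim\cO(\cP)\le n/16+n/16$.
\end{IEEEproof}

\begin{theorem}\label{thm:det}
There is a deterministic adaptive design with $O(\log^4N)$ experiments that resolves every node of every network \eqref{eq:model} satisfying A1 and A2.
\end{theorem}

\begin{IEEEproof}
Use Lemma \ref{lem:detpart} in line 2 of Algorithm \ref{alg}. Then $|R'|\le|R|/2$ in every round, so there are at most $\log_2N+1$ rounds. Each performs $O(\log^2N+|\cP|\log N)=O(\log^3N)$ experiments.
\end{IEEEproof}

Theorem \ref{thm:det} bounds the number of experiments only. We do not claim a polynomial running time for this variant.

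\subsection{Edge Weights, Small Groundings and Inexact Spectra}

Resolving the nodes gives more than the Boolean structure. We call an edge $j\to k$ \emph{one-way} if $k\to j$ is not an edge.

\begin{corollary}\label{cor:weights}
Under A1 and A2, the algorithms of Theorems \ref{thm:random} and \ref{thm:det} also determine:
\begin{enumerate}[\itshape i)]
\item every noise PSD $\sigma_k^2$ and every modulus $|Q_{kj}|$;
\item the complex gains $Q_{kj}$, $j\in\cV$, of every node $k$ that is the head of a one-way edge or is reachable from one;
\item the entire connectivity matrix in the model of \cite{sp}, if the weights are nonnegative and there are no self-loops.
\end{enumerate}
In particular, (\emph{ii}) gives all of $Q$ for a strongly connected network with a one-way edge. Part (\emph{iii}) needs no known eigenpair.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:diff}, we know $\Gamma(U)$ for all $U$. Part (\emph{i}) follows from $\Gamma(k)=\sigma_k^{-2}$ and $|Q_{kj}|^2=\sigma_k^2F(k)_{jj}$. For (\emph{ii}), note that
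\[
\Gamma(\{j,k\})_{kj}=m_{kk}m_{kj}+\overline{m_{jk}}\,m_{jj},
\]
where $m_{kk}=1/\sigma_k$ and $m_{jj}=1/\sigma_j$ are known. Consider an edge $j\to k$ that is one-way, or for which row $j$ is already known. Then $m_{jk}$ is known, so the equation gives $m_{kj}\ne0$. The rest of row $k$ follows from $m_{ki}=F(k)_{ji}/\overline{m_{kj}}$ for $i\ne k$. Induction along a path proves (\emph{ii}). For (\emph{iii}), we have $g_{kj}=|Q_{kj}|/|h(\im\omega_0)|$, where $h(\im\omega_0)\neq0$ by A1.
\end{IEEEproof}

In some applications, only a limited number of nodes can be grounded at once.

\begin{corollary}\label{cor:small}
Suppose that each experiment may ground at most $\kappa$ nodes, where $1\le\kappa\le N$. Under A1 and A2, all nodes can be resolved without error using an expected $O((N/\kappa)\log N+\log^2N)$ experiments.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:diff}, grounding $J$ can be simulated by grounding the $\lceil|J|/\kappa\rceil$ pieces of a partition of $J$. In a round with argument $R$, all but two of the $O(\log N)$ experiments ground subsets of $R$. The round therefore costs $O((1+|R|/\kappa)\log N+N/\kappa)$ small experiments. Sum over the rounds using \eqref{eq:tail}, which gives $\sum_t\E|R_t|\le2N$.
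\end{IEEEproof}

The algorithm makes decisions about exact ranks. It nevertheless tolerates sufficiently small errors in the spectra.

\begin{corollary}\label{cor:noise}
Fix a network satisfying A1 and A2, and an integer $t\ge1$. There are constants $\epsilon_0,C>0$, depending on the network and on $t$, with the following property. Suppose each measured CPSD has error at most $\epsilon$, where $0<\epsilon<\epsilon_0$. Run the algorithm of Theorem \ref{thm:random}, treating a tested number as zero when its modulus is at most $\sqrt\epsilon$. With probability at least $1-N2^{-t}$, it stops within $t$ rounds, returns the correct Boolean structure, and returns every $F(k)$ with error at most $C\epsilon$.
\end{corollary}

\begin{IEEEproof}
Implement the subspace operations by Gaussian elimination. The algorithm then uses only field operations, conjugation and tests for zero. With exact data, there are finitely many runs of at most $t$ rounds. Along each run, every computed number is a rational function of the real and imaginary parts of the data, and no division by zero occurs. Along the same sequence of operations, a data error $\epsilon$ changes each number by at most $C\epsilon$, provided $\epsilon$ is small. For small enough $\epsilon$, the threshold $\sqrt\epsilon$ separates the perturbed zeros from the perturbed nonzero numbers. By induction on the operations, all decisions agree with those of the exact run. The probability bound is \eqref{eq:tail}.
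\end{IEEEproof}

\subsection{A Lower Bound for Adaptive Designs}

Finally, we show that the randomized algorithm is optimal up to one logarithmic factor.

\begin{theorem}\label{thm:lower}
Consider adaptive, possibly randomized, algorithms for Problem \ref{prob} under A1 and A2.
\begin{enumerate}[\itshape i)]
\item An algorithm that never errs performs at least $\log_2N$ experiments on the network with $M=I$. If it grounds at most $\kappa$ nodes at a time, it also performs at least $(N-1)/\kappa$ experiments on this network.
\item An algorithm that performs at most $K$ experiments, and is correct with probability at least $1/2$ on every network, has $K\ge(\tfrac12-o(1))\log_2N$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Given disjoint pairs of nodes, let $M$ act on each pair as a rotation by a fixed small angle $\theta>0$, and as the identity on the other nodes. Then $\Gamma(U)$ is diagonal. Its entry at $k$ is $\cos^2\theta$ if $k$ has a partner outside $U$, and is $1$ otherwise.

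For (\emph{i}), suppose a run on $M=I$ stops without separating two nodes, so that each active set contains both or neither. Rotating this pair gives a network with edges and with the same outcomes, on which the run is wrong. Hence the $N$ nodes must have distinct patterns of membership in the active sets. This needs at least $\log_2N$ sets. Moreover, at most one node is never grounded, which gives the second bound.

For (\emph{ii}), let $n=\lfloor N/2\rfloor$, and consider the $n!$ perfect matchings between two fixed disjoint sets of $n$ nodes. They give distinct Boolean structures. On these networks, each experiment has at most $2^N$ possible outcomes. Once its random choices are fixed, the algorithm is therefore correct on at most $2^{NK}$ of them. Averaging gives $2^{NK}\ge n!/2$, and Stirling's formula completes the proof.
\end{IEEEproof}

\section{CONCLUSIONS}

We have studied the identification of directed linear networks with uncorrelated noises from exact spectra at one frequency, assuming that every node is excited and every grounded network is stable. Among fixed designs, grounding the nodes one at a time is exactly optimal. Adaptive designs need only $O(\log^2N)$ experiments in expectation, or $O(\log^4N)$ deterministically, with no further restriction on the graph, the weights or the dynamics.

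Three questions remain open. We have not closed the gap between $\log N$ and $\log^2N$. Theorem \ref{thm:fixed} does not exclude a small \emph{random} nonadaptive design that succeeds with high probability on each network. Finally, the tolerance in Corollary \ref{cor:noise} depends on the network, and we have not obtained a uniform bound on the observation time.

\end{document}
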